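# A Minimax Convolution Estimator for a Response Density with Additional Covariates, Arbitrary Errors and Any Noise Level

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study estimation of the density of the response in a multiple regression model from $N$ complete cases and $M$ further observations of the covariates. For a four times differentiable error density, Fitzpatrick, Loughman and Flitcroft obtained a mean square error that decays as $O(M^{-4/5})$ towards an $O(N^{-1})$ constant. We determine the minimax rate, with no smoothness assumption on the error. Suppose that the linear predictor has a density of smoothness $s>0$, that the error has variance at most $\sigma^2$, and that its density has squared $L^2$ norm at most $1/\rho$, where $\rho=0$ allows errors with no density. Then the minimax mean square error and mean integrated square error are both of exact order
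$$\frac{\sigma^{2\min(s,1)}}{N}+\min\Big\{(N+M)^{-2s/(2s+1)},\ \frac1{\rho(N+M)}\Big\},$$
uniformly in $N$, $M$, $\sigma$ and $\rho$. The rate is attained by a convolution estimator that uses no knowledge of the error distribution, and for the integrated error no knowledge of $s$. For $s<1$, the least squares convolution estimator misses this rate by a power of $N$, whatever its bandwidth.

## 1. Introduction

From $N$ observations of a random variable $Y$, the kernel estimator of Rosenblatt [1] and Parzen [2] recovers a density $f_Y$ with $s$ derivatives with squared error of order $N^{-2s/(2s+1)}$. Faster rates are possible when
$$Y=X^T\alpha+\varepsilon, \tag{1}$$
with a covariate vector $X\in\mathbb R^J$ and an independent error $\varepsilon$. The law of $Y$ is then a convolution, and its two factors can be estimated separately.

The idea goes back to Frees [3], and was developed for directly observed variables by Schick and Wefelmeyer [4] and Giné and Mason [5]. Chesneau, Comte and Navarro [6] gave an adaptive Fourier version. In regression models, $\sqrt N$-consistency was obtained by Escanciano and Jacho-Chávez [7], Støve and Tjøstheim [8], and Li and Tu [9]. Schick and Wefelmeyer [10] proved a functional central limit theorem and constructed an efficient estimator, for a twice differentiable error density. Müller [11] allowed responses to be missing at random, so that the numbers of complete and incomplete cases grow proportionally.

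Fitzpatrick, Loughman and Flitcroft [12] let the number $M$ of additional covariate observations vary freely. With $L=N+M$, the ordinary least squares (OLS) slope $\bar\alpha$ and the Gaussian kernel $K$, their estimator is
$$\bar f(y)=\frac1{hNL}\sum_{i=1}^L\sum_{j=1}^N K\Big(\frac{y-X_i^T\bar\alpha-(Y_j-X_j^T\bar\alpha)}{h}\Big). \tag{2}$$
For a four times differentiable error density, they found that its mean square error (MSE) and mean integrated square error (MISE) are
$$O(h^4)+O\big((hNL)^{-1}\big)+O(L^{-1})+O(N^{-1}) \tag{3}$$
[12, Corollaries 3.10 and 3.11]. At $h\asymp(NL)^{-1/5}$ this gives $O(M^{-4/5})$ decay towards an $O(N^{-1})$ floor.

At that bandwidth every term of (3) is $O(N^{-1})$, with constants that depend on the error distribution. The bound therefore does not say how much the additional sample is worth, or whether another estimator could use it better. We settle both questions. Over the classes of Section 2.2, the minimax MSE and MISE are of order
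$$r=\frac{\sigma^{2\min(s,1)}}{N}+\min\Big\{L^{-2s/(2s+1)},\ \frac1{\rho L}\Big\}. \tag{4}$$
We know of no earlier minimax result for this problem. The contributions are the following.

1. We prove matching upper and lower bounds of order (4), with no logarithmic gap. The error may be discrete or singular, and $s>0$ may be arbitrarily small.
2. We identify the dependence on $M$. The decay is $M^{-1}$ whenever the error density is square integrable, and $M^{-2s/(2s+1)}$ over all error laws. The floor is $\sigma^{2\min(s,1)}/N$.
3. We construct a slope estimator whose accuracy improves with the roughness of the error, at all frequencies at once. For $s<1$ it yields risk $O(N^{-1})$ on a class where (2) has worst-case risk at least of order $N^{-s}$.
4. We obtain the minimax rate when the additional covariates come from a different population, a setting proposed for study in [12].

Several ingredients are borrowed. Estimating a parameter by minimizing a distance from independence is due to Manski [13]; see also Brown and Wegkamp [14]. Minimum distance fitting of characteristic functions in a logarithmically weighted supremum norm comes from Neumann and Reiß [15], and Lemma A.1 is a variant of their Theorem 4.1. Thresholding of empirical characteristic functions appears in [15, 16], and block thresholding in [17]. The lower bounds use the methods of Le Cam and Assouad [18].

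Section 2 defines the estimator and the model classes. Section 3 proves the minimax theorem, and Section 4 draws its consequences for bandwidths and sample sizes. Section 5 concludes. Appendix A contains two empirical process bounds, and Appendix B the facts needed about the covariates.

## 2. Filtered convolution density estimator

We absorb the intercept into $\varepsilon$, whose mean is therefore arbitrary. The data are independent copies $(X_j,Y_j)$, $j\le N$, of $(X,Y)$, and further independent copies $X_i$, $N<i\le L$, of $X$. Put $n=\lfloor N/3\rfloor$. The first subsample consists of cases $1,\dots,n$, the second of cases $n+1,\dots,2n$, and the third of the remaining $m=L-2n\ge L/3$ covariate vectors. Let
$$w(u)=\sqrt{\log(e+u)},\qquad \ell(u)=\sqrt{\log(1+u^2)}.$$

*The slope.* Let $P_n$ denote averaging over the first subsample. Write $R(b)=Y-X^Tb$, and let $\sigma_n(b)$ be its standard deviation under $P_n$. The OLS slope $\tilde\alpha$ minimizes $\sigma_n$, and we put $\hat\sigma=\sigma_n(\tilde\alpha)$. Define
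$$\Delta(b;t,v)=P_ne^{itR(b)+iv^TX}-P_ne^{itR(b)}\,P_ne^{iv^TX},$$
$$Q(b)=\sup_{t\in\mathbb R,\ v\ne0}\frac{|\Delta(b;t,v)|}{(1\wedge|v|)\,w(\sigma_n(b)|t|+|v|)}.$$
Let $\hat\alpha$ be a measurable minimizer of $Q$ over $\mathcal E=\{b:\sigma_n(b)\le2\hat\sigma\}$. It exists because $Q$ is lower semicontinuous and $\mathcal E$ is almost surely a compact ellipsoid (Lemma B.1).

*The two factors.* Put
$$\psi_0(t)=\frac1n\sum_{j=n+1}^{2n}e^{itR_j(\hat\alpha)},\qquad \hat\chi(t)=\frac1m\sum_{j=2n+1}^Le^{itX_j^T\hat\alpha},$$
$$\psi(t)=\psi_0(t)\mathbf 1\{|\psi_0(t)|>\lambda(t)\},\qquad \lambda(t)=6n^{-1/2}\ell(\hat\sigma t).$$

*The filter.* In place of a bandwidth, we restrict the energy of $\psi$. Let
$$V=\int|\psi|^2,\qquad A(x)=\Big\{t:\int_{|u|\le|t|}|\psi(u)|^2du\le x\Big\}.$$
Since $|\psi|\le1$, the interval $A(x)$ contains $[-x/2,x/2]$. Also $\int_{A(x)}|\psi|^2=x\wedge V$, and $A(x)=\mathbb R$ if $V\le x$.

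Write $\mathcal Ff(t)=\int e^{ity}f(y)\,dy$. For the MSE we use
$$f_1^\circ=\mathcal F^{-1}\big[\psi\hat\chi\mathbf 1_{A(D)}\big],\qquad D=L^{1/(2s+1)}. \tag{5}$$
The function in brackets has bounded support. Indeed, $\lambda(t)\to\infty$ if $\hat\sigma>0$, while $V=\infty$ if $\hat\sigma=0$.

For the MISE, put $I_0=A(1)$ and $I_k=A(2^k)\setminus A(2^{k-1})$ for $1\le k\le\lceil\log_2L\rceil$. With $v_k=\int_{I_k}|\psi|^2$ and $\tau_k=\sqrt{v_k/m}$, let
$$f_2^\circ=\mathcal F^{-1}\Big[\sum_k\psi\hat\chi\mathbf 1_{I_k}\,\mathbf 1\big\{\|\psi\hat\chi\mathbf 1_{I_k}\|_2>4\tau_k\big\}\Big]. \tag{6}$$

Finally, with $B$ as in Section 2.2, $\hat f_1$ is $f_1^\circ$ clipped to $[0,B]$, and $\hat f_2$ is the projection of $f_2^\circ$ onto the $L^2$ ball of radius $B$. Neither estimator involves $\sigma$ or $\rho$, and $\hat f_2$ does not involve $s$.

### 2.1. Notation

The characteristic functions of $\varepsilon$, $Y$ and $X$ are $\varphi_\varepsilon$, $\varphi_Y$ and $g$, so that $\varphi_Y(t)=\varphi_\varepsilon(t)g(t\alpha)$. We write
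$$G=|g|+|\nabla g|,\qquad q=s\wedge1,\qquad d=\alpha-\hat\alpha,\qquad \chi(t)=g(t\hat\alpha).$$
Let $S$ be the covariance matrix of $X$ under $P_n$, and let $\Lambda=\|S^{-1}\|$. Conditional expectations given the first subsample, and given the first two, are $E_1$ and $E_2$. The two risks are
$$\mathcal R_1(\hat f)=\sup_yE(\hat f(y)-f_Y(y))^2,\qquad \mathcal R_2(\hat f)=E\|\hat f-f_Y\|_2^2 .$$
The constants $c$, $C$, $N_0$, and those implied by $\lesssim$ and $\asymp$, depend only on $s$, $J$ and $B$. Throughout, $N\ge N_0$ and $M\ge0$.

### 2.2. Assumptions

Fix $p\in\{1,2\}$, $s>0$, $B\ge2$ and $0\le\rho\le\sigma\le1$. Let $\mathcal P_p(\sigma,\rho)$ be the class of models (1) that satisfy the following.

**Assumption (A).** *The error is independent of $X$ and $\operatorname{Var}\varepsilon\le\sigma^2$. If $\rho>0$, it has a density with $\int f_\varepsilon^2\le1/\rho$.*

**Assumption (B).** *$E|X|^4\le B$, and $|g(v)|\le B(1+|v|)^{-1/B}$ for all $v$.*

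**Assumption (C).** *$\|(1+|t|)^sG(tb)\|_{L^p(dt)}\le B$ whenever $|b-\alpha|\le1/B$.*

We read $1/0$ as $\infty$. The restriction $\rho\le\sigma$ loses only a constant, because a density with variance at most $\sigma^2$ has $\int f_\varepsilon^2\gtrsim1/\sigma$.

Assumption (B) is a nondegeneracy condition. It holds for some $B$ if $X$ has a finite fourth moment and a density of bounded variation.

Assumption (C) says that the density of $X^Tb$, and its version weighted by $X$, have smoothness $s$ for $b$ near $\alpha$. For $p=2$ this is Sobolev smoothness. For $p=1$ it is slightly stronger than Hölder smoothness. It implies that $Y$ has a density, which is continuous and at most $B$ if $p=1$, and has $\|f_Y\|_2\le B$ if $p=2$. Some condition of this kind is unavoidable, since for constant $X^T\alpha$ the problem is ordinary density estimation. A covariate density is also used in [12, Lemma 3.4].

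## 3. Theoretical Analysis

We begin with the slope. An error $d$ in the slope matters at frequency $t$ only to the extent that $\varphi_\varepsilon(t)$ is large. The first theorem shows that this is exactly when $\hat\alpha$ is accurate.

**Theorem 3.1.** *Under (A) and (B), there is a random variable $H\ge0$, determined by the first subsample, such that $EH^2\lesssim1/N$,*
$$|d|\le\sigma H,\qquad\text{and}\qquad|\varphi_\varepsilon(t)|\,(1\wedge|td|)\le H\,\ell(\sigma t)\quad\text{for all }t\in\mathbb R .$$

*Proof.* Let $\sigma_0=\sigma_n(\alpha)$, so that $\hat\sigma\le\sigma_0$ and $E\sigma_0^2\le\sigma^2$. If $\sigma_0=0$, then $\mathcal E=\{\alpha\}$, and we take $H=0$. Assume $\sigma_0>0$. Put $\varphi_n(t)=P_ne^{it\varepsilon}$ and $\eta_j=(\varepsilon_j-P_n\varepsilon)/\sigma_0$, so that $P_n\eta^2=1$. Let $E_\varepsilon$ denote expectation given $\varepsilon_1,\dots,\varepsilon_n$.

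*Step 1: the criterion at $\alpha$.* Let $Z(t,v)=P_n[e^{it\varepsilon}(e^{iv^TX}-g(v))]$. Apply Lemma A.1 conditionally on the errors, with $U_j=(\eta_j,X_j)$, $z=(\sigma_0t,v)$, and $a_j$ equal to $1$ or to a coordinate of $X_j$. This gives
$$|Z|+|\nabla_vZ|\le\Xi n^{-1/2}w(\sigma_0|t|+|v|),\qquad E_\varepsilon\Xi^2\lesssim1.$$
Since $Z(t,0)=0$, it follows that
$$|Z(t,v)|\le\Xi n^{-1/2}(1\wedge|v|)\,w(\sigma_0|t|+|v|). \tag{7}$$
Now $\Delta(\alpha;t,v)=Z(t,v)-\varphi_n(t)Z(0,v)$, so $Q(\alpha)\le2\Xi n^{-1/2}$.

*Step 2: the ellipsoid.* With $\Gamma=P_n[\eta(X-EX)]$, we have $\hat\sigma^2=\sigma_0^2(1-\Gamma^TS^{-1}\Gamma)$. Hence $\alpha\notin\mathcal E$ implies $\Lambda|\Gamma|^2>3/4$. As $E_\varepsilon|\Gamma|^2\lesssim1/n$, Lemma B.1 shows that this event has conditional probability $\lesssim1/n$.

Define $\xi=1\wedge(\Xi n^{-1/2})$ if $\alpha\in\mathcal E$, and $\xi=1$ otherwise. Then $E_\varepsilon\xi^2\lesssim1/n$. Let $\kappa=\sigma_0\vee|d|$. Since $(d^TSd)^{1/2}\le\sigma_n(\hat\alpha)+\sigma_0\le3\sigma_0$, we have $\kappa^2\le\sigma_0^2(1+9\Lambda)$. Using $\xi\le1$ and Lemma B.1 again,
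$$E_\varepsilon[\xi^2\kappa^2]\lesssim\sigma_0^2\big(E_\varepsilon\xi^2+E[\Lambda\mathbf 1\{\Lambda>C_0\}]\big)\lesssim\sigma_0^2/n. \tag{8}$$

*Step 3: the criterion at $\hat\alpha$.* We have $R(\hat\alpha)=\varepsilon+X^Td$. For $u=td$, this gives the identity
$$\Delta(\hat\alpha;t,-u)=\varphi_n(t)\big(1-|g(u)|^2\big)-\varphi_n(t)g(u)Z(0,-u)-Z(t,u)\,P_ne^{-iu^TX}.$$
If $\alpha\in\mathcal E$, then $Q(\hat\alpha)\le Q(\alpha)$. Since $\sigma_n(\hat\alpha)\le2\sigma_0$, Step 1 then yields
$$|\varphi_n(t)|\big(1-|g(u)|^2\big)\le4\Xi n^{-1/2}(1\wedge|u|)\,w(3\kappa|t|).$$
By Lemma B.1, $1-|g(u)|^2\gtrsim(1\wedge|u|)^2$. Therefore
$$|\varphi_n(t)|\,(1\wedge|td|)\lesssim\xi\,w(3\kappa|t|)\qquad\text{for all }t. \tag{9}$$
This is trivial when $\xi=1$, so it also holds when $\alpha\notin\mathcal E$. At $t=1/\kappa$ we have $|\varphi_n(t)|\ge1-t^2\sigma_0^2/2\ge1/2$, and (9) gives $|d|\lesssim\xi\kappa$.

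*Step 4: conclusion.* Lemma A.1 with $U_j=(\varepsilon_j-E\varepsilon)/\sigma$ gives
$$|\varphi_n(t)-\varphi_\varepsilon(t)|\le\Xi'n^{-1/2}w(\sigma|t|),\qquad E\Xi'^2\lesssim1 .$$
Take $H=C\{\xi(1+\kappa/\sigma)+\Xi'n^{-1/2}\}$ with $C$ large. Then $EH^2\lesssim1/N$ by (8), and $|d|\le\sigma H$.

For $\sigma|t|\le1$, the second claim follows from $|td|\lesssim\xi\kappa|t|$ and $\sigma|t|\lesssim\ell(\sigma t)$. For $\sigma|t|>1$, it follows from (9) and the last display, because $w(3\kappa|t|)\le(1+3\kappa/\sigma)w(\sigma|t|)$ and $w(\sigma|t|)\lesssim\ell(\sigma t)$. ∎

The risk bound needs three lemmas, all under (A), (B) and (C). Let $\Omega=\{|d|\le1/B\}$, and on $\Omega$ let $f^*=\mathcal F^{-1}[\psi\chi]$. This is the estimator that infinitely many covariate observations would produce.

**Lemma 3.2.** *We have $E[\mathbf 1_\Omega\|\psi\chi-\varphi_Y\|_p^2]\lesssim\sigma^{2q}/N$.*

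*Proof.* Let $\mu(t)=E_1\psi_0(t)=\varphi_\varepsilon(t)g(td)$, and decompose
$$\psi\chi-\varphi_Y=(\psi-\psi_0)\chi+(\psi_0-\mu)\chi+\varphi_\varepsilon(t)\big[g(td)g(t\hat\alpha)-g(t\alpha)\big]. \tag{10}$$
We use $\ell(u)\lesssim|u|^q$, and $\||t|^q\chi\|_p\le B$ on $\Omega$.

For the first term, $|\psi-\psi_0|\le\lambda\lesssim n^{-1/2}\hat\sigma^q|t|^q$, and $E\hat\sigma^{2q}\le\sigma^{2q}$.

For the second term, a residual in the second subsample has conditional variance at most $\sigma_1^2=\sigma^2+B|d|^2$. Hence
$$E_1|\psi_0-\mu|^2\le n^{-1}(1\wedge\sigma_1^2t^2)\le n^{-1}(\sigma_1|t|)^{2q}.$$
Fubini's theorem ($p=2$) or Minkowski's inequality ($p=1$) gives $E_1\|(\psi_0-\mu)\chi\|_p^2\lesssim\sigma_1^{2q}/n$ on $\Omega$. By Theorem 3.1, $E\sigma_1^{2q}\lesssim\sigma^{2q}$.

For the third term, put
$$\bar G(t)=G(t\alpha)+G(t\hat\alpha)+\int_0^1G(t(\alpha-xd))\,dx .$$
The bracket in (10) is at most $\bar G(t)$ in modulus. Writing it as $(g(td)-1)g(t\hat\alpha)+g(t\hat\alpha)-g(t\alpha)$ shows that it is also $\lesssim|td|\bar G(t)$. By Theorem 3.1, the third term is therefore $\lesssim H\sigma^q|t|^q\bar G(t)$. On $\Omega$, Assumption (C) gives $\||t|^q\bar G\|_p\le3B$. ∎

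**Lemma 3.3.** *If $\rho>0$, then $EV\lesssim1/\rho$.*

*Proof.* Let $\delta(t)=|\psi_0(t)-\mu(t)|$. If $\psi(t)\neq0$ and $\delta\le\lambda/2$, then $|\psi|\le2|\mu|$. So in every case
$$|\psi|^2\le4|\mu|^2+2\delta^2\mathbf 1\{\delta>\lambda/2\}.$$
Given the first subsample, Hoeffding's inequality gives $P(\delta>x)\le4e^{-nx^2/4}$. By the Cauchy–Schwarz inequality,
$$E_1[\delta^2\mathbf 1\{\delta>\lambda/2\}]\lesssim n^{-1}e^{-n\lambda^2/32}\le n^{-1}(1+\hat\sigma^2t^2)^{-1}.$$
Also $\int|\mu|^2\le\int|\varphi_\varepsilon|^2\le2\pi/\rho$. Thus $E_1V\lesssim1/\rho+1/(n\hat\sigma)$, and Lemma B.2 finishes the proof. ∎

**Lemma 3.4.** *On $\Omega$, the quantity $\sup_yE_2(f_1^\circ(y)-f^*(y))^2$ if $p=1$, or $E_2\|f_2^\circ-f^*\|_2^2$ if $p=2$, is $\lesssim(1+D\wedge V)/L$.*

*Proof.* The set $A(D)^c$ is empty if $V\le D$, and always lies in $\{|t|>D/2\}$. Since $D^{-2s}=D/L$, Assumption (C) gives
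$$\|\psi\chi\mathbf 1_{A(D)^c}\|_p^2\lesssim D^{-2s}\mathbf 1\{V>D\}\le(D\wedge V)/L. \tag{11}$$

Let $p=1$. Then (11) bounds the squared conditional bias. Moreover, $f_1^\circ(y)$ is the average of the $m$ conditionally independent terms $k(y-X_j^T\hat\alpha)$, where $k=\mathcal F^{-1}[\psi\mathbf 1_{A(D)}]$. The conditional density of $X_j^T\hat\alpha$ is at most $B$. So the conditional variance is at most $B\|k\|_2^2/m\lesssim(D\wedge V)/L$.

Let $p=2$, and put
$$\theta_k=\|\psi\chi\mathbf 1_{I_k}\|_2,\qquad\nu_k=\|\psi(\hat\chi-\chi)\mathbf 1_{I_k}\|_2,\qquad e_k=(\nu_k-3\tau_k)_+ .$$
If block $k$ is kept in (6), then $\theta_k+\nu_k>4\tau_k$, so $\tau_k<\theta_k+e_k$. The error on the block is then $\nu_k\le3(\theta_k\wedge\tau_k)+4e_k$. If the block is dropped, then $\theta_k\le4\tau_k+\nu_k$, and the error is $\theta_k\le7(\theta_k\wedge\tau_k)+e_k$.

Bound $\theta_k\wedge\tau_k$ by $\tau_k$ for $k\le\lceil\log_2D\rceil$, and by $\theta_k$ for larger $k$. These larger blocks, and the frequencies beyond the last block, lie in $A(D)^c$. Hence
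$$\|f_2^\circ-f^*\|_2^2\lesssim\frac{(2D)\wedge V}{m}+\|\psi\chi\mathbf 1_{A(D)^c}\|_2^2+\sum_ke_k^2 .$$
Now apply (11) and Lemma A.2. ∎

**Theorem 3.5.** *For $p\in\{1,2\}$ and every model in $\mathcal P_p(\sigma,\rho)$, we have $\mathcal R_p(\hat f_p)\lesssim r$.*

*Proof.* Off $\Omega$ the loss is at most $4B^2$, and $P(\Omega^c)\le B^2E|d|^2\lesssim\sigma^2/N$. On $\Omega$, the final clipping or projection does not increase the loss. The norm $\|\psi\chi-\varphi_Y\|_p$ dominates $\|f^*-f_Y\|_\infty$ if $p=1$, and $\|f^*-f_Y\|_2$ if $p=2$. Lemmas 3.2–3.4 therefore give
$$\mathcal R_p(\hat f_p)\lesssim\frac{\sigma^{2q}}N+\frac{1+D\wedge EV}{L}\lesssim\frac{\sigma^{2q}}N+\frac{D\wedge\rho^{-1}}{L}=r,$$
where we used $D\wedge\rho^{-1}\ge1$. ∎

For the lower bound we use three elementary facts. First, suppose two laws $P,P'$ have Kullback–Leibler divergence at most $1/2$. Pinsker's inequality gives $\int dP\wedge dP'\ge1/2$, so for any statistic $U$ and complex numbers $z,z'$,
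$$E|U-z|^2+E'|U-z'|^2\ge|z-z'|^2/4. \tag{12}$$

Second, let $\Phi(y)=(1-\cos y)/(\pi y^2)$, a bounded probability density, and put
$$\mathcal L_Tf=2\pi\int f(y)e^{iTy}\Phi(y)\,dy .$$
For integrable $f$ this equals $\int\mathcal Ff(t)(1-|t-T|)_+\,dt$. By Jensen's inequality, for either $p$,
$$E|\mathcal L_T(\hat f-f_Y)|^2\lesssim\mathcal R_p(\hat f). \tag{13}$$

Third, let $\gamma$ be the standard normal density. For $0\le a\le1\le T$, the density
$$\gamma_{a,T}(x)=\frac{\gamma(x)(1+a\cos Tx)}{1+ae^{-T^2/2}}$$
has characteristic function
$$g_{a,T}(t)=\frac{e^{-t^2/2}+\frac a2e^{-(t-T)^2/2}+\frac a2e^{-(t+T)^2/2}}{1+ae^{-T^2/2}}. \tag{14}$$
This function is at least $e^{-2}/2$ on $[0,2]$, and at least $a/7$ on $[T-1,T+1]$.

**Theorem 3.6.** *There is $B_0=B_0(s,J)$ such that, for $B\ge B_0$ and $p\in\{1,2\}$, every estimator $\hat f$ satisfies $\sup_{\mathcal P_p(\sigma,\rho)}\mathcal R_p(\hat f)\gtrsim r$.*

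*Proof.* Take $\alpha=(1,0,\dots,0)^T$. Let the coordinates of $X$ be independent, and all but the first standard normal. By Lemma B.3, Assumptions (B) and (C) follow once the first coordinate satisfies condition (16) there. We treat the two terms of $r$ separately.

*The first term.* We may assume $\sigma>0$. Give the first coordinate the density $\gamma_{a,T}$ with $T=1/\sigma$ and $a=T^{-s}$. By (14), it satisfies (16).

Compare the errors $\mathcal N(\tau,\sigma^2)$ and $\mathcal N(-\tau,\sigma^2)$, where $\tau=\sigma/(2\sqrt N)$. Both satisfy (A), and the divergence between the two laws of the data is $1/2$ for every $M$. The two functions $\varphi_Y$ differ by
$$2i\sin(t\tau)\,e^{-\sigma^2t^2/2}\,g_{a,T}(t).$$
On $[0,2/\sigma]$ we have $2\sin(t\tau)e^{-\sigma^2t^2/2}\ge e^{-2}t\tau$. So the two values of $\mathcal L_1f_Y$ differ by $\gtrsim\tau\asymp\sigma/\sqrt N$. The two values of $\mathcal L_Tf_Y$ differ by $\gtrsim T\tau a\asymp\sigma^s/\sqrt N$. By (12) and (13), the maximal risk is $\gtrsim\sigma^{2q}/N$.

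*The second term.* Let $\varepsilon$ be uniform on $[-\rho/2,\rho/2]$, with $\varepsilon=0$ if $\rho=0$. This satisfies (A). Put
$$\delta=\rho\vee L^{-1/(2s+1)}\le1,\qquad a=c_0(L\delta)^{-1/2}\le c_0\delta^s,\qquad c_0=\gamma(8)/2 .$$
Then $a^2$ is $c_0^2$ times the second term of $r$.

Fix a smooth function $\beta$ supported in $[-3,3]$, with $|\beta|\le1$, $\int\beta=0$, and $\beta=1$ on $[-1,1]$. Let $k^*=1$ if $p=1$, and $k^*=\lfloor1/\delta\rfloor$ if $p=2$. For $\omega\in\{0,1\}^{k^*}$, give the first coordinate the density $\gamma+u_\omega$, where
$$u_\omega(x)=a\sum_{0\le k<k^*}\omega_k\,\beta(x/\delta-8k).$$
The summands have disjoint supports in $[-3,8]$, and $|u_\omega|\le\gamma/2$.

We check (16). If $p=1$, then $\mathcal Fu_\omega(t)=\omega_0a\delta\,\mathcal F\beta(\delta t)$, which contributes $\lesssim a\delta^{-s}\le1$ to the norm in (16). If $p=2$, the Sobolev norms of $u_\omega$ and $xu_\omega$ of integer order $j\le\lceil s\rceil$ are $\lesssim a\delta^{-j}$. By Hölder's inequality, those of order $s$ are $\lesssim a\delta^{-s}\le1$. These constants do not depend on $B$.

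Changing one coordinate $\omega_k$ changes the law of the data by a divergence of at most $L\cdot12a^2\delta/\gamma(8)\le1/2$, by the $\chi^2$ bound. Since $\rho\le\delta$, it changes $f_Y(y)$ by exactly $a$ whenever $|y-8k\delta|\le\delta/2$. By (12), the MSE at each such $y$, averaged over $\omega$, is at least $a^2/8$. This proves the claim for $p=1$. For $p=2$, integrating over these $y$ gives an average MISE of at least $k^*\delta a^2/8\ge a^2/16$. ∎

**Corollary 3.7 (minimax MSE and MISE).** *Let $s>0$, $B\ge B_0$ and $p\in\{1,2\}$. Uniformly in $N\ge N_0$, $M\ge0$ and $0\le\rho\le\sigma\le1$,*
$$\inf_{\hat f}\sup_{\mathcal P_p(\sigma,\rho)}\mathcal R_p(\hat f)\ \asymp\ \frac{\sigma^{2\min(s,1)}}{N}+\min\Big\{(N+M)^{-2s/(2s+1)},\ \frac1{\rho(N+M)}\Big\},$$
*and $\hat f_p$ attains this rate.*

The classes are invariant under shifts of $Y$, so for $p=1$ this is also the minimax MSE at any fixed point.

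## 4. Bandwidth Selection and Convergence with respect to $N$ and $M$

Comparing the two terms of (4) locates the point at which further covariates stop improving the rate.

**Corollary 4.1.** *Let $\sigma>0$. The minimax risk is of the order of its floor $\sigma^{2q}/N$ if and only if*
$$N+M\ \gtrsim\ \min\Big\{\Big(\frac N{\sigma^{2q}}\Big)^{1+1/(2s)},\ \frac{N}{\rho\,\sigma^{2q}}\Big\}.$$

Three cases show the range of behaviour.

* For fixed $\sigma$ and $\rho>0$, the rate is $1/N$ for every $s>0$. Square integrability of $f_\varepsilon$ replaces the four derivatives assumed in [12].
* For fixed $\sigma$ and $\rho=0$, additional covariates improve the rate from $N^{-2s/(2s+1)}$ to $1/N$. The full gain requires $M\gtrsim N^{1+1/(2s)}$. For $s=2$ the rate is $N^{-1}+L^{-4/5}$, so the exponent $4/5$ is sharp over all error laws.
* For $s\ge1$ and $\rho\asymp\sigma\ge N^{-1/(2s+1)}$, the risk falls from $1/(\sigma N)$ at $M=0$ to $\sigma^2/N$ at $M\asymp N/\sigma^3$. The additional sample is thus worth a factor $\sigma^{-3}$.

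For $s\ge1$, least squares is an adequate slope estimator, and (3) can be sharpened. Let $\check f_h$ be the Gaussian kernel estimator (2) computed with the slope $\tilde\alpha$, the residuals of the second subsample and the covariates of the third. Clip or project it as in Section 2.

**Proposition 4.2.** *Let $s\ge1$. Then Theorem 3.5 remains true with $\tilde\alpha$ in place of $\hat\alpha$. Moreover, on $\mathcal P_p(\sigma,\rho)$ and for every $h>0$,*
$$\mathcal R_p(\check f_h)\lesssim h^{2(s\wedge2)}+\frac1{hNL}+\frac1{(h\vee\rho)L}+\frac{\sigma^2}N. \tag{15}$$

*Proof.* Now $d=\alpha-\tilde\alpha$, and $E|d|^2\le\sigma^2E\operatorname{tr}(S^{-1})/n\lesssim\sigma^2/N$ by Lemma B.1. Since $q=1$, the trivial bound $|\varphi_\varepsilon(t)|(1\wedge|td|)\le|d||t|$ can replace Theorem 3.1 in Lemma 3.2. This proves the first claim.

That lemma also holds with $\psi_0$ in place of $\psi$. Before clipping or projection, $\mathcal F\check f_h=e^{-h^2t^2/2}\psi_0\hat\chi$. On $\Omega$, its squared conditional bias relative to $\mathcal F^{-1}[\psi_0\chi]$ is at most $\|(1-e^{-h^2t^2/2})\chi\|_p^2\lesssim h^{2(s\wedge2)}$.

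Its conditional variance is $\lesssim L^{-1}\int|\psi_0|^2e^{-h^2t^2}dt$. For $p=1$ this follows as in Lemma 3.4, and for $p=2$ from $E_2|\hat\chi-\chi|^2\le1/m$. Finally, $E|\psi_0|^2\le|\varphi_\varepsilon|^2+1/n$, which gives the two middle terms. The event $\Omega^c$ is treated as before. ∎

For $1\le s\le2$, the bound (15) is of order $r$ if we take $h=L^{-1/(2s+1)}$ when $\rho\le L^{-1/(2s+1)}$, and $h=\rho/N$ otherwise. For $s<1$, no bandwidth makes (2) optimal.

**Proposition 4.3.** *Let $0<s<1$, $B\ge B_0$ and $p\in\{1,2\}$. For all large $N$, all $M$, any probability density $K$, and any bandwidth, possibly data dependent, the estimator (2) satisfies*
$$\sup_{\mathcal P_p(1,1)}\mathcal R_p(\bar f)\gtrsim N^{-s}.$$
*On the same class, $\mathcal R_p(\hat f_p)\lesssim N^{-1}$.*

*Proof.* The second claim is Theorem 3.5. For the first, let $T=T_0\sqrt N$ and $a=T^{-s}$, with a constant $T_0$ chosen below. Use the design of Theorem 3.6 with first coordinate density $\gamma_{a,T}$, and give $\varepsilon$ the density $\gamma_{1,T}$. This density is bounded by $1$ and has variance at most $1$, so the model lies in $\mathcal P_p(1,1)$. By (14), $\varphi_Y\ge a/49$ on $[T-1,T+1]$.

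As $N\to\infty$, the variances of $\varepsilon$ and of the first coordinate tend to $1$, and their fourth moments stay bounded. By Lyapunov's theorem, $\bar d=\alpha-\bar\alpha$ satisfies $\sqrt N\bar d\to\mathcal N(0,I_J)$. Hence the event
$$1/(10\sqrt N)\le|\bar d|\le1/2$$
eventually has probability at least $3/4$.

On this event, Lemma A.1 bounds the deviations of the two empirical characteristic functions in $\mathcal F\bar f$ by $O_P(\sqrt{\log N/N})=o_P(a)$. This bound is uniform in $M$ and in $|t-T|\le1$. Using the bound $|g(v)|\lesssim(1+|v|)^{-s}$ of Lemma B.3, we obtain for these $t$
$$|\mathcal F\bar f(t)|\le\big(|g(t\bar d)|+o_P(a)\big)\big(|g(t\bar\alpha)|+o_P(a)\big)\le\big(CT_0^{-s}+o_P(1)\big)\,a .$$
Choose $T_0$ with $CT_0^{-s}<1/100$. Then $|\mathcal L_T(\bar f-f_Y)|\ge a/100$ with probability at least $1/2$, and (13) gives the claim. ∎

The proofs also cover a change of population.

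**Corollary 4.4.** *Suppose that the complete cases satisfy (A) and (B). Suppose that the $M\ge1$ additional observations are copies of another integrable vector $X'$, whose characteristic function satisfies (C). For $B\ge B_0$, the minimax risk for the density of $X'^T\alpha+\varepsilon$ is of order (4) with $L$ replaced by $M$.*

*Proof.* Use the additional observations alone as the third subsample, and replace $m$ and $L$ by $M$. Theorem 3.1 and Lemma 3.3 involve only the complete cases. In (10), the factor $g(td)$ refers to $X$, and is used only through $|g(td)|\le1$ and $|g(td)-1|\le|td|E|X|$. Every other occurrence of $g$ or $G$ in Lemmas 3.2 and 3.4 refers to $X'$. This gives the upper bound.

For the lower bound, use the first construction of Theorem 3.6 for both populations. In the second construction, let $X$ be standard normal and perturb only the law of $X'$. ∎

No overlap between the two covariate distributions is needed.

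## 5. Concluding remarks

The value of additional covariates is governed by three quantities: the smoothness of the linear predictor, the size of the error, and the concentration of the error. Corollary 3.7 gives the exact order of the risk in terms of these and the two sample sizes. Derivatives of the error density are not needed, and the dimension $J$ affects only the constants.

The covariate assumptions are stronger than those listed in [12]. We use fourth moments and some positive smoothness, and (B) excludes discrete covariates. We have not studied growing $J$. For $s<1$, the slope $\hat\alpha$ solves a nonconvex problem, for which we give no fast algorithm.

## Appendix A

**Lemma A.1.** *Let $(a_j,U_j)$, $j\le n$, be independent random elements of $\mathbb R\times\mathbb R^k$. Then*
$$E\sup_{z\in\mathbb R^k}\frac{\big|\sum_j(a_je^{iz^TU_j}-Ea_je^{iz^TU_j})\big|^2}{w(|z|)^2}\le C_k\sum_jE\big[a_j^2(1+|U_j|^2)\big].$$

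*Proof.* By symmetrization, at the cost of a factor $4$, we may replace the centred sum by $W(z)=\sum_j\epsilon_ja_je^{iz^TU_j}$, with independent random signs $\epsilon_j$. Condition on the pairs $(a_j,U_j)$, and put $\Sigma^2=\sum_ja_j^2(1+|U_j|^2)$.

The real and imaginary parts of $W(z)$ are sub-Gaussian with parameter $\Sigma$. Those of $W(z)-W(z')$ are sub-Gaussian with parameter $\Sigma|z-z'|$. Dudley's inequality in its tail form [19, Section 8.1] therefore gives, for each unit cube and $x\ge1$,
$$P\Big(\sup_{\text{cube}}|W|>C_k\Sigma x\Big)\le C_ke^{-x^2}.$$
Apply this to $l+[0,1]^k$, $l\in\mathbb Z^k$, with $x=y\,w(|l|)$. For $y^2\ge k+1$, the probabilities sum to at most
$$C_k\sum_l(e+|l|)^{-y^2}\le C_k'e^{-y^2}.$$
On each cube, $w(|l|)\le C_kw(|z|)$. So $\sup_z|W(z)|/w(|z|)$ has conditional second moment at most $C_k''\Sigma^2$. Taking expectations completes the proof. ∎

**Lemma A.2.** *Let $p=2$, and let $e_k$ be as in Lemma 3.4. On $\Omega$, we have $\sum_kE_2e_k^2\lesssim1/L$.*

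*Proof.* We use Bousquet's inequality [20] in the following form. Let $\zeta_1,\dots,\zeta_m$ be i.i.d. centred vectors in a separable real Hilbert space, with $\|\zeta_j\|\le U$, and with $E\langle\zeta_j,u\rangle^2\le W$ for all unit vectors $u$. Then $\nu=\|m^{-1}\sum_j\zeta_j\|$ satisfies, with probability at least $1-e^{-x}$,
$$\nu\le E\nu+\sqrt{\frac{2x(W+2UE\nu)}m}+\frac{Ux}{3m}\le2E\nu+\sqrt{\frac{2Wx}m}+\frac{2Ux}m .$$

Condition on the first two subsamples. For $v_k>0$, take $\zeta_j=\psi\mathbf 1_{I_k}(e^{itX_j^T\hat\alpha}-\chi)$, with $j$ ranging over the third subsample. Then $U=2\sqrt{v_k}$ is admissible, and $E_2\nu_k\le\tau_k$.

For a unit vector $u$, the function $F_u=\mathcal F[\psi\mathbf 1_{I_k}\bar u]$ has $\|F_u\|_\infty\le\sqrt{v_k}$ and $\|F_u\|_2\le\sqrt{2\pi}$. By (C), the density of $X_j^T\hat\alpha$ has $L^2$ norm at most $B/\sqrt{2\pi}$. Hence $E_2|F_u(X_j^T\hat\alpha)|^2\le B\sqrt{v_k}$, and we may take $W=B\sqrt{v_k}$.

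Thus $e_k$ is stochastically dominated by $(\sqrt{2Wx/m}-\tau_k)_++2Ux/m$, with $x$ a standard exponential variable. It follows that
$$E_2e_k^2\le\frac{4B\sqrt{v_k}}m\,e^{-\sqrt{v_k}/(2B)}+\frac{64v_k}{m^2}.$$
For all but at most two indices, $v_k\in\{0,2^{k-1}\}$. Also $\sum_kv_k\le2L$. Summing over $k$ proves the claim. ∎

## Appendix B

**Lemma B.1.** *Under (B), $1-|g(v)|^2\gtrsim1\wedge|v|^2$. Moreover, $S$ is almost surely invertible, and there is $C_0=C_0(J,B)\ge1$ such that $E[\Lambda\mathbf 1\{\Lambda>C_0\}]\lesssim1/n$.*

*Proof.* The function $|g|^2$ is a real characteristic function, so $1-|g(kv)|^2\le k^2(1-|g(v)|^2)$ for integers $k\ge1$. For $k=\lceil(2B)^B/|v|\rceil$ we have $|g(kv)|\le1/2$. This gives the first claim.

Esseen's inequality [21] states that, for a real random variable $U$ and $u>0$,
$$\sup_xP(|U-x|\le u)\le Cu\int_{|t|\le1/u}|Ee^{itU}|\,dt .$$
Hence $\sup_xP(|\theta^TX-x|\le u)\lesssim u^{1/B}$ for every unit vector $\theta$.

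Let $\mathbf A$ be the $J\times J$ matrix with rows $X_{2l}-X_{2l-1}$, $l\le J$. Let $\delta_l$ be the distance from row $l$ to the span of the other rows. Conditioning on those rows gives $P(\delta_l\le u)\lesssim u^{1/B}$. So $\mathbf A$ is almost surely invertible. Since $\|\mathbf A^{-1}\|^2\le\sum_l\delta_l^{-2}$, we get $P(\|\mathbf A^{-1}\|^2>x)\lesssim x^{-1/(2B)}$. The minimum $\zeta$ of $\lceil6B\rceil$ independent copies of $\|\mathbf A^{-1}\|^2$ therefore has $E\zeta^2\lesssim1$.

Disjoint parts of the first subsample give $n'\asymp n$ independent copies $\zeta_1,\dots,\zeta_{n'}$, with mean $\bar\zeta$. For unit $\theta$,
$$n\,\theta^TS\theta\ge\frac12\sum_{l\le n/2}\big(\theta^T(X_{2l}-X_{2l-1})\big)^2\ge\frac12\sum_{j\le n'}\frac1{\zeta_j}\ge\frac{n'}{2\bar\zeta}.$$
Thus $\Lambda\lesssim\bar\zeta$. On the event $\bar\zeta>2(1\vee E\zeta)$ we have $\bar\zeta\le2(\bar\zeta-E\zeta)^2$, and the right side has expectation $\lesssim1/n$. ∎

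**Lemma B.2.** *Under (A) with $\rho>0$, we have $E[1/\hat\sigma]\lesssim\sqrt n/\rho$.*

*Proof.* The number $\sqrt n\hat\sigma$ is the distance from $\boldsymbol\varepsilon=(\varepsilon_1,\dots,\varepsilon_n)^T$ to the span of the constant vector and the $J$ covariate columns. Condition on the covariates. Choose three unit vectors $u_1,u_2,u_3$ orthogonal to this span, supported on disjoint sets of $J+2$ indices. Then $\sqrt n\hat\sigma\ge\max_l|u_l^T\boldsymbol\varepsilon|$, and the three variables are independent.

Each $u_l$ has an entry of modulus at least $(J+2)^{-1/2}$. By the Cauchy–Schwarz inequality, $\varepsilon$ falls in an interval of length $x$ with probability at most $(x/\rho)^{1/2}$. Hence $P(\sqrt n\hat\sigma\le x)\lesssim(x/\rho)^{3/2}$, and integration gives the claim. ∎

**Lemma B.3.** *Let $\alpha=(1,0,\dots,0)^T$. Let $X$ have independent coordinates, all but the first standard normal. Suppose that the first has a density at most $2\gamma$, and a characteristic function $g_1$ with*
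$$\big\|(1+|t|)^s(|g_1|+|g_1'|)\big\|_p\le C_s, \tag{16}$$
*where $C_s$ depends only on $s$. Then $|g(v)|\le C_s'(1+|v|)^{-s}$, and (B) and (C) hold for all $B\ge B_0(s,J)$.*

*Proof.* The function $(1+|t|)^sg_1(t)$ and its derivative have $L^p$ norms bounded in terms of $s$, so the same is true of its supremum. Write $v=(v_1,v')$. Then $g(v)=g_1(v_1)e^{-|v'|^2/2}$, which gives the bound on $g$. The density bound controls $E|X|^4$, so (B) holds for large $B$.

Finally, $G(tb)\le2(|g_1|+|g_1'|)(tb_1)$, and $b_1\in[1/2,3/2]$ when $|b-\alpha|\le1/B$. A change of variables in (16) gives (C). ∎
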